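# One reduction for three equitable dispersion problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prokopyev, Kong and Martinez-Torres proved that the max-mean dispersion problem with signed distances, the max-minsum dispersion problem and the minimum differential dispersion problem are strongly NP-hard. They also proved that the last two remain hard when all distances have the same sign. Their proof uses a different reduction for each problem. We derive all of these statements from one distance matrix and a cycle of four short implications. The only result we assume is the NP-completeness of vertex cover. The same counting inequality also shows that max-mean dispersion is NP-hard with distances in $\{-1,0,1\}$.

*Keywords:* Equitable dispersion; Computational complexity; Vertex cover; Regular induced subgraph

## 1. Introduction

Let $N$ be a finite set in which each pair of distinct elements $i,j$ has an integer *distance* $d_{ij}=d_{ji}$, possibly negative. A dispersion problem asks for a subset $M\subseteq N$ that optimizes a function of the distances within $M$. To model fairness among the selected elements, Prokopyev, Kong and Martinez-Torres [6] introduced three such problems: *Max-Mean DP*, *Max-Minsum DP* and *Min-Diff DP*. Their main theoretical result [6, Propositions 6–9] is that all three are strongly NP-hard, the first with distances of both signs and the other two even with distances of one sign. With nonnegative distances, Max-Mean DP is solvable in polynomial time [5].

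The proof in [6] consists of two different reductions from CLIQUE, one from INDEPENDENT SET, and a shift of the distances. Max-Mean DP has also been studied as the densest subgraph problem with negative weights (see the survey [4]). Yang et al. [8] prove hardness and inapproximability by a clique reduction of the same kind as in [6]. Tsourakakis et al. [7] give a two-step reduction from MAX-CUT for a version with loops. A relative of Min-Diff DP, finding a largest induced subgraph that is regular of a fixed degree, was shown to be NP-hard by Cardoso, Kamiński and Lozin [2]. Each of these reductions addresses one objective.

We observe that the three problems need not be treated separately. Their objectives are, up to a factor of two, the mean, the minimum and the range of the same list of numbers. If one entry of the list is known to equal $T$, then

$$\text{range}=0\quad\Longrightarrow\quad\text{minimum}\geqslant T\quad\Longrightarrow\quad\text{mean}\geqslant T.$$

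It therefore suffices to show that a solution of an NP-complete problem gives the first condition, and that the last condition gives a solution back. Three constructions, each verified in both directions, are replaced by one construction and one cycle of implications. Max-Minsum DP lies in the middle of the cycle and needs no reduction of its own.

The individual reductions in [6] are already short, and the simplification lies in needing only one. The ingredients are known. Isolated nodes, unit rewards combined with negative penalties, and the shift of the distances come from Propositions 8, 6 and 9 of [6], respectively. We also use the standard step of deleting one end of every edge to obtain an independent set (see, e.g., [1, Chapter 3]). This step removes the case distinction between cliques and non-cliques made in [6,8], and it allows a linear penalty in place of a quadratic one.

Section 2 defines the measures and the problems. Section 3 gives the proof, followed by a strengthening for Max-Mean DP. Section 4 recovers the graph-theoretic corollaries of [6], and Section 5 concludes.

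## 2. Equity measures

We keep the notation of [6]. For a nonempty set $M\subseteq N$ and an element $i\in M$, the *total* of $i$ is

$$c(M,i)=\sum_{j\in M\setminus\{i\}}d_{ij}.$$

- *Mean dispersion.* Max-Mean DP maximizes, over all nonempty $M\subseteq N$,
$$f_1(M)=\frac{1}{|M|}\sum_{i<j;\ i,j\in M}d_{ij}.$$
Each pair contributes to two totals, so $2f_1(M)$ is the mean of the totals.

- *Minsum dispersion.* Given $m$, Max-Minsum DP maximizes, over all $M$ with $|M|=m$,
$$f_3(M)=\min_{i\in M}c(M,i).$$

- *Differential dispersion.* Given $m$, Min-Diff DP minimizes, over all $M$ with $|M|=m$,
$$f_4(M)=\max_{i\in M}c(M,i)-\min_{i\in M}c(M,i).$$

The remaining measure $f_2$ of [6] replaces the denominator of $f_1$ by a sum of element weights. Unit weights give $f_1$, so hardness for $f_1$ carries over to $f_2$.

Graphs are finite, simple and undirected. For a set $M$ of nodes of a graph $G$, let $e(M)$ be the number of edges with both ends in $M$, and let $\deg_M(i)$ be the number of neighbors of $i$ in $M$. The set $M$ is *independent* if $e(M)=0$. The largest size of an independent set is denoted by $\alpha(G)$.

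## 3. Computational complexity

The following statement contains Propositions 6–9 of [6].

**Proposition 1.** *Max-Mean DP with distances of both signs, Max-Minsum DP and Min-Diff DP are strongly NP-hard. The last two remain so if all distances are nonnegative, and also if all distances are nonpositive.*

**Proof.** The NP-complete problem VERTEX COVER [3] asks, for a graph $G$ and an integer $0\leqslant k\leqslant |V(G)|$, whether deleting at most $k$ nodes can leave an independent set. Isolated nodes do not affect the answer, so we add $k+1$ of them to $G$. Let $N$ be the resulting node set, $n=|N|$ and $m=n-k$. The question is now whether $\alpha(G)\geqslant m$, and every set of $m$ nodes contains an isolated node.

Put $d_{ij}=1-n$ if $i$ and $j$ are adjacent, and $d_{ij}=1$ otherwise. Then

$$c(M,i)=|M|-1-n\deg_M(i). \tag{1}$$

We show that the following statements are equivalent:

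- (a) $\alpha(G)\geqslant m$;
- (b) $f_4(M)=0$ for some $M$ with $|M|=m$;
- (c) $f_3(M)\geqslant m-1$ for some $M$ with $|M|=m$;
- (d) $2f_1(M)\geqslant m-1$ for some nonempty $M$.

(a) $\Rightarrow$ (b): By (1), all totals in an independent set of size $m$ are equal.

(b) $\Rightarrow$ (c): All totals in $M$ are equal, and $M$ contains an isolated node, whose total is $m-1$.

(c) $\Rightarrow$ (d): The mean of the totals is at least their minimum.

(d) $\Rightarrow$ (a): Averaging (1) over $M$ and using $|M|\leqslant n$, we obtain

$$m\ \leqslant\ 2f_1(M)+1\ =\ |M|-\frac{2n}{|M|}\,e(M)\ \leqslant\ |M|-e(M)\ \leqslant\ \alpha(G). \tag{2}$$

The last inequality holds because deleting one end of each edge within $M$ leaves an independent set.

Thus the optimal value of any one of the three problems decides VERTEX COVER.

For the sign restrictions, add $t=n-1$ to every distance to make them all nonnegative, or $t=-1$ to make them all nonpositive. In a set of size $m$, this adds $t(m-1)$ to every total. Hence it shifts $f_3$ by that constant and leaves $f_4$ unchanged.

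All instances are built in polynomial time and have integer distances of absolute value at most $n$, so the hardness is strong. $\square$

This completes the proof of the result of [6]. The next statement is an addition to it. The Max-Mean reductions above and in [6,8] use penalties that grow with the graph. The last inequality in (2) shows that this growth can be avoided.

**Proposition 2.** *Max-Mean DP is NP-hard even if all distances belong to $\{-1,0,1\}$.*

**Proof.** Take $G$ and $m$ as above, and write $\alpha=\alpha(G)$. Give adjacent nodes distance $-1$ and nonadjacent nodes distance $0$. Add one new element $u$ at distance $1$ from every node.

A nonempty set that omits $u$ has $f_1\leqslant 0$. For a set $S$ of nodes, put $a=\min\{|S|,\alpha\}$. Since $|S|-e(S)\leqslant a$, we have

$$f_1(S\cup\{u\})=\frac{|S|-e(S)}{|S|+1}\leqslant\frac{a}{a+1}\leqslant\frac{\alpha}{\alpha+1},$$

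with equality when $S$ is a largest independent set. The optimal value is therefore $\alpha/(\alpha+1)$, which is at least $m/(m+1)$ exactly when $\alpha\geqslant m$. $\square$

## 4. Graph-theoretic interpretation

If the distances are read as edge weights, then $c(M,i)$ is the weighted degree of $i$ in the subgraph induced by $M$. Likewise, $f_1(M)$ is the *weighted density* of that subgraph. Proposition 2 thus gives Corollary 1 of [6], now with weights of absolute value one.

**Corollary 1.** *Finding a nonempty induced subgraph of largest weighted density is NP-hard for graphs with edge weights in $\{-1,1\}$.*

Corollaries 2 and 3 of [6] follow from the graph used in Proposition 1. Let $\Delta(H)$ and $\delta(H)$ denote the largest and smallest degrees of a graph $H$.

**Corollary 2.** *The following problems are NP-complete:*

- *(i) given $G$ and $m$, decide whether $G$ has a regular induced subgraph on at least $m$ nodes;*
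- *(ii) given $G$, $m$ and $r\geqslant 0$, decide whether $G$ has an induced subgraph $H$ on at least $m$ nodes with $\Delta(H)-\delta(H)\leqslant r$.*

**Proof.** The node set of the subgraph is a certificate, so both problems are in NP. For $G$ and $m$ as in the proof of Proposition 1, every set of at least $m$ nodes contains an isolated node. Such a set induces a regular subgraph exactly when it is independent. Hence (i) is NP-hard, and (ii) contains (i) as the case $r=0$. $\square$

## 5. Conclusion

The hardness of the three equitable dispersion problems follows from a single reduction. Once an isolated node fixes one total, zero range forces a large minimum, a large minimum forces a large mean, and a large mean forces a large independent set.

The cycle also covers any measure $g$ that satisfies $f_3(M)\leqslant g(M)\leqslant 2f_1(M)$ for all nonempty $M$, such as the mean of the smaller half of the totals (rounding their number up). The statement that $g(M)\geqslant m-1$ for some $M$ of size $m$ fits between (c) and (d). Maximizing such a measure over sets of a prescribed size, with signed distances allowed, is therefore strongly NP-hard as well.
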